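# Covert Quantum Learning Against Arbitrary Eavesdroppers: On Noisy Data, a Wiretap Is Worth Only a Few Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who queries a remote quantum oracle wants to verify the data and keep it from an eavesdropper. Anand, Caro, Karchmer, and Mutreja achieved this against restricted eavesdroppers, and ruled it out in the worst case against general ones. We show that persistent label noise limits every eavesdropper, without computational or memory assumptions.

Take any Boolean concept and flip its labels independently at rate $\eta$. One efficient protocol obtains verified phase states of the resulting function from $N=\mathrm{poly}(n)$ public quantum queries and private random examples. The whole view of any eavesdropper on the link, caught or not, can be simulated with $O((\lambda+\log N)/\eta)$ queries, up to error $2^{-\lambda}$ on average over the noise. This gives polynomial-time covert verifiable learning of noisy DNF formulas under the uniform distribution.

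The simulation extends to noiseless targets that few queries cannot distinguish from random. Among structured-versus-random problems solvable from phase states, this characterizes those whose answer can be hidden up to negligible advantage.

## 1 Introduction

**Motivation.** Covert learning [2] asks how to use a strong public oracle without handing its benefits to whoever controls the link. In the quantum model of [1], the learner has public quantum queries and private classical queries to a function $f$. The main subroutine of [1] acquires copies of the phase state $|\psi_f\rangle\propto\sum_x f(x)|x\rangle$. It is private against adversaries that tap only one direction of the link, or that are i.i.d. and ancilla-free.

As shown in [1], some restriction is needed. Parities illustrate why. An adversary can store the learner's first query, use the oracle call to learn the parity, and answer all queries herself. She then has every remaining call at her disposal, and the learner notices nothing.

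This attack needs a perfect model of the oracle. In learning, however, the labels usually deviate from the concept that explains them. This suggests restricting the data and leaving the adversary free:

*Can the noise in a data set protect it against every quantum eavesdropper?*

### 1.1 Our Contributions

A general adversary can always take the first oracle call for herself and accept being caught. We therefore measure leakage by the number of queries that the whole attack is worth.

**Definition 1:** A protocol is *$(q,\varepsilon)$-covert* for a prior $\mu$ if, for every adversary, there is a simulator making $q$ quantum queries to $f$ such that
$$\mathbb E_{f\sim\mu}\,\mathrm{TD}(\mathrm{View}_f,\mathrm{Sim}_f)\le\varepsilon .$$
Here TD is trace distance. The view includes whether and when the learner aborts.

Call a prior *$\eta$-noisy* if it is a mixture of product distributions in which each label takes each value with probability at least $\eta$. The main example is an arbitrary concept $g$ with persistent classification noise [4]. Each label of $g$ is flipped once, independently with probability $\eta\le1/2$, and both oracles hold the resulting $f$.

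In this section, inputs are uniform on $\{0,1\}^n$ and $n$ is sufficiently large.

**Theorem 1:** *Let $\mathcal A$ be an algorithm that uses $m$ copies of $|\psi_f\rangle$, and let $m,\lambda\le\mathrm{poly}(n)$. There is a protocol with $N=O(m\lambda)$ public quantum queries and $O(m\lambda)$ private random examples that performs $O(\lambda)$ runs of $\mathcal A$, takes polynomial additional time, and satisfies:*

1. ***Completeness:*** *Without an adversary, the learner always accepts.*
2. ***Soundness:*** *Suppose $\mathcal A$ is correct on $f$ with probability at least $15/16$. Under any attack, the probability that the learner accepts while at least half of the runs are incorrect is at most $2^{-\lambda}$.*
3. ***Covertness:*** *For every $\eta$-noisy prior, the protocol is $\big(O((\lambda+\log m)/\eta),\,2^{-\lambda}\big)$-covert.*

The protocol depends on neither the prior nor $\eta$. The simulator is efficient if the adversary is efficient and $1/\eta\le\mathrm{poly}(n)$.

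Since the private oracle supplies only random examples, the theorem applies to quantum advantages in PAC learning, such as DNF learning [3].

**Corollary 1:** *Let $g$ be an $s$-term DNF with persistent noise of known rate $\eta$, where $s,1/\varepsilon,1/\eta,1/(1-2\eta)\le\mathrm{poly}(n)$. Then $g$ can be learned to error $\varepsilon$ in polynomial time, with soundness error $O(2^{-n})$ over the noise and the protocol, and $(O(n/\eta),2^{-n})$-covertly.*

*Suppose $g$ is a random function of $\log_2 s$ random variables, and $s\ge Cn^2/(\eta\alpha^2)$ for a suitable constant $C$. Then an adversary whose only access to $f$ is the link finds a hypothesis with correlation at least $\alpha$ to $g$ with probability at most $2^{1-n}$.*

A few queries can still reveal simple facts about the target. In two situations, almost nothing leaks.

**Corollary 2:** *In Theorem 1, suppose the link is the adversary's only access to $f$.*

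* *(a) If the prior is $\eta$-noisy and she causes an abort with probability $a$, her view is on average within $O\big(\sqrt{(a+2^{-n/3})/\eta}\big)$ of a state independent of $f$.*
* *(b) If $f$ is any concept $g$ with noise rate $(1-\rho)/2$, where $0<\rho\le1/2$, her view averaged over the noise is within $O(\rho\log(N/\rho))$ of a state independent of $g$. This holds whether or not she is caught.*

For inverse-polynomial $\rho$, the learner thus recovers any DNF in polynomial time, while the adversary can barely distinguish it from any other concept.

**Covertness without noise.** It suffices that the prior look noisy to algorithms with *few* queries (Theorem 4). This leads to an exact criterion for negligible leakage.

Consider deciding whether $f$ was drawn from a prior $\mu_n$ or uniformly. Assume that some algorithm using $\mathrm{poly}(n)$ phase states is correct with probability $15/16$ on all but a negligible fraction of $f$ under each prior. Call a protocol *admissible* if:

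* its private access consists of $\mathrm{poly}(n)$ random examples;
* when not attacked, it makes a fixed polynomial number of public queries and accepts, whatever $f$ is;
* under any attack, it accepts a wrong answer with negligible probability.

**Theorem 2:** *For such a problem, the following are equivalent.*

1. *Some admissible protocol leaves only negligible distinguishing advantage to every adversary who also holds $\mathrm{poly}(n)$ random examples.*
2. *Every algorithm with $O(1)$ quantum queries and $\mathrm{poly}(n)$ random examples has negligible distinguishing advantage.*

Finally, the factor $1/\eta$ in Theorem 1 is necessary. So, up to a logarithm, is the factor $\lambda$.

**Theorem 3:** *Consider a learner that, when not attacked, makes at least $T$ public queries on every function.*

* *(a) Let $2^{-n/2}\le\eta\le1/100$ and $T=\lfloor1/(100\eta)\rfloor$. Whatever its private access, there is an $\eta$-noisy prior for which the learner is not $(q,\varepsilon)$-covert for any $q<T/2$ and $\varepsilon<1/10$.*
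* *(b) If its private access is $K_L$ random examples and $2T\le2^n$, it is not $(T-1,\varepsilon)$-covert for the uniform prior for any $\varepsilon<\frac12(4K_L+2)^{-2T}$.*

**Algorithmic ideas.** As in [1], the learner sends half of $\sum_x|x,x\rangle$. In the analysis, we also apply the oracle to the half it keeps. If the adversary submits $y$ in place of $x$, the total phase is $f(x)f(y)$. Her view therefore depends on $f$ only through *diverted* queries, those with $y\ne x$.

A diverted query never touches the noise at $x$, so it has a chance $\Omega(\eta)$ of failing a test. Diversions can occur in superposition and interfere, so we count them with a generating function, whose coefficients we show to decay exponentially. The simulator then serves the $j$-th diversion of all branches at once, whichever rounds they occur in.

### 1.2 Related Work

The closest work is [1]. It needs no noise, but restricts the adversary and uses private membership queries. The classical covert learners of [2] rest on hardness assumptions. Verification of quantum learning without privacy is studied in [5], and information versus disturbance for one use of a random unitary in [10].

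Our test draws on traps in verified computation [7], the superposed check queries of [6], and the two-amplitude checks of [8]. Analyzing it through a virtual entangled protocol is standard in key distribution [9].

Counting queries by their weight is the quantum Las Vegas complexity of [11]. The transducer in Lemma 5 and its sequential implementation come from [11, 12], where the cost is polynomial in the inverse error. Our tail bound allows a logarithmic cost. Theorem 3(a) adapts the faulty-oracle argument of [18].

### 1.3 Discussion and Outlook

Our results concern algorithms that consume phase states. They do not cover general adaptive queries, or the example states $\sum_x|x,f(x)\rangle$, which have a component that the adversary can supply without the oracle. We also do not know whether the product $\lambda/\eta$ is necessary for all protocols.

## 2 Preliminaries

**Oracles.** Let $X$ be a finite set of bit strings and $f:X\to\{\pm1\}$. Let $D$ be a known distribution on $X$, and put $\beta=\max_xD(x)$. The public oracle is $O_f|x\rangle=f(x)|x\rangle$. The private oracle returns $(x,f(x))$ with $x\sim D$. Define
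$$|\psi_f\rangle=\sum_x\sqrt{D(x)}f(x)|x\rangle,\qquad |\Phi\rangle=\sum_x\sqrt{D(x)}|x\rangle_R|x\rangle_A,\qquad|\Phi_f\rangle=(I\otimes O_f)|\Phi\rangle .$$
We write $\Phi,\Phi_f$ for the corresponding projectors, and set $\Pi=\sum_x|x,x\rangle\langle x,x|$ and $P=I-\Pi$. CNOT gates turn $|\Phi_f\rangle$ into $|\psi_f\rangle|0\rangle$.

In an $\eta$-noisy prior, only labels in the support of $D$ need to be noisy. This covers the bit-flip oracle of a function $F$: it is conjugate to the phase oracle of $(x,b)\mapsto(-1)^{bF(x)}$, and we support $D$ on $b=1$.

**Adversaries.** In round $t$, the learner sends a register $A$. The adversary applies an operation $U_t$ to $A$ and her memory. The oracle acts on $A$, she applies an operation $V_t$, and $A$ is returned. Her memory and computation are unrestricted, so we take $U_t,V_t$ to be unitary. There are no oracle calls after the learner stops.

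She may start with $K$ random examples of her own, in which case the simulator also receives $K$ examples. By default $K=0$.

**Polynomials.** Fix a product prior. For a vector-valued function $\sigma$ of $f$, let $\|\sigma\|_2^2=\mathbb E_f\|\sigma(f)\|^2$. Let $E_x$ average over $f(x)$, and let $L_x=I-E_x$. In the orthonormal Fourier basis of the prior, $L_x$ keeps the sets containing $x$. Hence, if $\sigma$ has degree at most $d$ in the labels,
$$\sum_xD(x)\|L_x\sigma\|_2^2\le d\beta\|\sigma\|_2^2. \tag{1}$$
The output probabilities of a $q$-query algorithm have degree at most $2q$ [19].

## 3 Covert and Verifiable Quantum Data From Random Examples

**Protocol 1:** The parameters are $N$, $p\in[1/2,1)$, and integers $J\ge2$, $r\ge0$. In each of $N$ rounds, the learner privately chooses one of two actions.

* **Data** (probability $1-p$): Prepare $|\Phi\rangle$, send $A$, and store the pair when $A$ returns.
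* **Trap** (probability $p$): Draw $J$ fresh examples. Prepare $J^{-1/2}\sum_j|j\rangle|x_j\rangle_A$ and send $A$. On its return, test the projector onto $J^{-1/2}\sum_jf(x_j)|j\rangle|x_j\rangle$. Discard the registers and the examples.

The learner aborts at the $(r+1)$-th failed trap, and otherwise accepts.

### 3.1 Completeness and Soundness

Without an adversary, no trap fails. To analyze attacks, we first replace the traps by a test on $|\Phi\rangle$.

**Lemma 1:** *A trap round has the same effect on its outcome bit and all other registers as the following procedure. Prepare $|\Phi\rangle$, send $A$, test*
$$\Omega_f=(1-1/J)\Phi_f+\Pi/J$$
*on the returned pair, and discard the pair.*

*Proof.* By linearity, let the other registers be in a pure state $\sigma$. Put
$$w_x=V_tO_fU_t(|x\rangle\otimes\sigma),\qquad a_x=f(x)\langle x|_Aw_x,\qquad \bar a=\sum_xD(x)a_x.$$
A passed trap leaves the vector $\frac1J\sum_ja_{x_j}$. Averaging its outer product over the examples gives
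$$(1-1/J)\,\bar a\bar a^\dagger+\frac1J\sum_xD(x)a_xa_x^\dagger .$$
Passing $\Omega_f$ on the state $\sum_x\sqrt{D(x)}|x\rangle_Rw_x$ leaves the same operator. In both procedures, the operators for passing and failing add up to $\sum_xD(x)\,\mathrm{tr}_A\,w_xw_x^\dagger$. ∎

We use this form of the protocol from now on. Divide the rounds into $L$ blocks of length $B=\lceil8m/(1-p)\rceil$, and run $\mathcal A$ on the first $m$ data pairs of each block. A block is *bad* if it has too few data pairs or its output is incorrect.

**Lemma 2:** *Suppose $\mathcal A$ is correct on $f$ with probability at least $15/16$. Under any attack, the probability of accepting with at least $L/2$ bad blocks is at most $2^re^{-L/70}$.*

*Proof.* Let the interaction run for all rounds and decide acceptance at the end. This does not change the probability in question. The learner's choices and measurements within a block can now be postponed to the end of that block.

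Condition on the outcomes of earlier blocks. Let the current pairs have weight $1-\zeta$ on $G=\Phi_f^{\otimes B}$. The operator for passing all traps is $((1-p)I+p\Omega_f)^{\otimes B}$. Each factor fixes $|\Phi_f\rangle$ and is at most $3/4$ on its complement. So some trap fails with probability at least $\zeta/4$.

Let $M$ be the POVM element for the block being bad. By a Chernoff bound, there are too few data pairs with probability at most $e^{-49/16}<1/16$. Hence $GMG\le G/8$. From $M\le2GMG+2(I-G)M(I-G)$ we obtain
$$\Pr[\mathrm{bad}]\le\tfrac14+2\zeta\le\tfrac14+8\Pr[\mathrm{fail}].$$
Writing bad and fail also for the indicators of these events,
$$\mathbb E\big[(17/16)^{\mathrm{bad}}\,2^{-\mathrm{fail}}\big]\le1+\tfrac1{16}\Pr[\mathrm{bad}]-\tfrac12\Pr[\mathrm{fail}]\le\tfrac{65}{64}.$$
Multiply over the blocks and apply Markov's inequality. The probability in question is at most $2^r(65/64)^L(16/17)^{L/2}\le2^re^{-L/70}$. ∎

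### 3.2 Diverted Queries Have an Exponential Tail

Testing $\Omega_f$ is equivalent to applying $O_f$ to $R$ and then testing $(1-1/J)\Phi+\Pi/J$. Applying $O_f$ to $R$ in data rounds does not change the adversary's view. This gate commutes with $V_t$, so we place it next to the oracle call. A round now reads:

1. Prepare $|\Phi\rangle$ and apply $U_t$.
2. Apply $Q=O_f\otimes O_f$ to $RA$, and then apply $V_t$.
3. Test $\Phi$ with probability $\theta=p(1-1/J)$, test $\Pi$ with probability $p/J$, and otherwise do nothing.

Purify this process by recording the choices and failure bits coherently. After each round, swap $RA$ into fresh storage, leaving $RA$ in a fixed state $|x_0,x_0\rangle$. Control all operations except $Q$ on there having been at most $r$ earlier failures. The gate $Q$ needs no control, because it is the identity on the range of $\Pi$.

For $z\in\mathbb C$, let $Z(z)=\Pi+zPQ$, so that $Z(1)=Q$. Replacing each $Q$ by $Z(z)$ gives a vector
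$$\Psi(z)=W_NZ(z)\cdots W_1Z(z)W_0\,\xi=\sum_{j=0}^Nz^j\Psi_j. \tag{2}$$
The unitaries $W_t$ do not depend on $f$. The initial basis state $\xi$ contains the adversary's examples. Her view is obtained from $\Psi(1)$ by a fixed channel.

Put
$$v=4\eta(1-\eta),\qquad\kappa=vp(1-1/J)^2,\qquad d=2N+K,$$
and assume
$$144\,J^2N^2d\beta\le1. \tag{3}$$
This holds for large $n$ when $D$ is uniform on $\{0,1\}^n$ and $J,N,K\le\mathrm{poly}(n)$.

**Lemma 3:** *Fix an $\eta$-noisy product prior and $|z|\ge1$. Let $\sigma$ have degree at most $d-2$ in $f$. Let $U,V$ be unitaries independent of $f$ that do not act on $R$. Define*
$$\delta=\|PU(|\Phi\rangle\otimes\sigma)\|_2^2,\qquad\chi=VZ(z)U(|\Phi\rangle\otimes\sigma).$$
*Then*
$$\|(I-\Phi)\chi\|_2^2\ge|z|^2\big(v\delta-6\sqrt{d\beta}\,\|\sigma\|_2^2\big).$$

*Proof.* Write $\chi=\sum_x\sqrt{D(x)}|x\rangle_R\,w_x$, where
$$w_x=VZ_xU(|x\rangle\otimes\sigma),\qquad Z_x=|x\rangle\langle x|+zf(x)\sum_{y\ne x}f(y)|y\rangle\langle y|.$$
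Each $w_x$ has degree at most $d$. Let $H=\|\chi\|_2^2\le|z|^2\|\sigma\|_2^2$ and $\ell=\sum_xD(x)\|L_xw_x\|_2^2$.

*Step 1: the test rejects weight almost $\ell$.* We have
$$\langle\Phi|\chi=\sum_xD(x)\langle x|E_xw_x+\sum_xD(x)\langle x|L_xw_x .$$
By convexity, the first sum has squared norm at most $H-\ell$. Each Fourier coefficient of the second sum receives contributions from at most $d$ values of $x$. By Cauchy–Schwarz, the second sum therefore has squared norm at most $d\beta\ell$. Using $2\sqrt{\ell(H-\ell)}\le H$ and $d\beta\le1$,
$$\|(I-\Phi)\chi\|_2^2\ge H-\big(\sqrt{H-\ell}+\sqrt{d\beta\ell}\big)^2\ge\ell-2\sqrt{d\beta}\,H. \tag{4}$$

*Step 2: diversion makes $\ell$ large.* Let $\delta_x=\|(I-|x\rangle\langle x|)U(|x\rangle\otimes\sigma)\|_2^2$, so that $\delta=\sum_xD(x)\delta_x$. Split $\sigma=E_x\sigma+L_x\sigma$.

The vector $VZ_xU(|x\rangle\otimes E_x\sigma)$ depends on $f(x)$ only through the explicit factor in $Z_x$. That factor is independent of the other labels and has variance at least $v$. So the image of this vector under $L_x$ has norm at least $|z|\sqrt v\,(\sqrt{\delta_x}-\|L_x\sigma\|_2)$.

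The contribution of $L_x\sigma$ has norm at most $|z|\,\|L_x\sigma\|_2$. Thus
$$|z|\sqrt{v\delta_x}\le\|L_xw_x\|_2+2|z|\,\|L_x\sigma\|_2 .$$
Minkowski's inequality and (1) give $|z|\sqrt{v\delta}\le\sqrt\ell+2|z|\sqrt{d\beta}\,\|\sigma\|_2$. Since $v\delta\le\|\sigma\|_2^2$, it follows that
$$\ell\ge|z|^2\big(v\delta-4\sqrt{d\beta}\,\|\sigma\|_2^2\big).$$
Substituting into (4) proves the lemma. ∎

**Lemma 4:** *For every $\eta$-noisy prior and every adversary,*
$$\sum_j(1-\kappa)^{-j}\,\mathbb E\|\Psi_j\|^2\le2J^{r+1}.$$

*Proof.* By averaging, we may assume a product prior and fix the locations of the adversary's examples. Fix $z$ with $|z|^2=1/(1-\kappa)$, and note that $|z|^2\le J$.

Let $\Psi^{(t)}$ be the vector after $t$ rounds with $Z(z)$ in place of $Q$. It has degree at most $K+2t$ in $f$. Let the operator $F$ count the recorded failures, and define
$$\Lambda_t=\|J^{-F/2}\Psi^{(t)}\|_2^2,\qquad\Lambda_0=1 .$$

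Round $t$ preserves the earlier failure bits and acts trivially on the aborted component. Let $\sigma$ be the non-aborted component of $J^{-F/2}\Psi^{(t-1)}$. Define $\delta$ and $\chi$ from $\sigma,U_t,V_t$ as in Lemma 3. Then
$$\|\chi\|_2^2=\|\sigma\|_2^2+(|z|^2-1)\delta.$$
A new failure is recorded on a component of squared norm at least $\theta\|(I-\Phi)\chi\|_2^2$. In $\Lambda_t$, that component receives an extra factor $1/J$. By Lemma 3,
$$\begin{aligned}\Lambda_t-\Lambda_{t-1}&\le(|z|^2-1)\delta-(1-1/J)\,\theta\,|z|^2\big(v\delta-6\sqrt{d\beta}\,\|\sigma\|_2^2\big)\\&\le\big(|z|^2(1-\kappa)-1\big)\delta+6J\sqrt{d\beta}\,\Lambda_{t-1}.\end{aligned}$$
The first term is zero. By (3), the second is at most $\Lambda_{t-1}/(2N)$. Hence $\Lambda_N\le e^{1/2}<2$.

At most $r+1$ failures are ever recorded, so $\|\Psi(z)\|_2^2\le2J^{r+1}$. Average over the argument of $z$ and apply Parseval's identity. ∎

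### 3.3 The Simulator

For fixed $f$ and $\xi$, let $\tau_k=\sum_{j>k}\|\Psi_j\|^2$.

**Lemma 5:** *For each $k\ge1$, there are two algorithms that receive the basis state $\xi$ as classical input and behave as follows for every $f$.*

* *(a) A tester makes $2k$ queries and accepts with probability $\tau_k$.*
* *(b) A simulator makes $24k$ queries and outputs a state within trace distance $4\sqrt{N\tau_k}$ of $\Psi(1)$.*

*Both have size polynomial in $k$ and in the size of the circuit (2).*

*Proof.* A controlled $Q$ costs two queries. Query $R$, and then query $A$ if the control is set and $R$ again otherwise.

Take a direct sum of $N+1$ copies of the state space, called slots $0,\dots,N$. Let $\bar W_t$ apply $W_t$ in slot $0$. Let $S_t$ exchange slots $0$ and $t$ on the range of $P$ and act trivially elsewhere. Let $\bar Q$ apply $Q$ in slots $1,\dots,N$. Define the unitary
$$\mathcal T=\bar Q\,\bar W_NS_N\cdots\bar W_1S_1\bar W_0 .$$

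Let $\varphi_t(z)$ be the vector in (2) just before the $t$-th application of $Z(z)$. Let $u(z)=\sum_jz^ju_j$ have $QP\varphi_t(z)$ in slot $t$, for each $t\ge1$. We regard $\xi$ and $\Psi(z)$ as vectors in slot $0$.

Apply $\mathcal T$ to $\xi+zu(z)$. Inductively, slot $0$ holds $\varphi_t$ just before $S_t$. This exchange leaves $\Pi\varphi_t+zQP\varphi_t=Z(z)\varphi_t$ in slot $0$, and $P\varphi_t$ in slot $t$. Therefore $\mathcal T(\xi+zu(z))=\Psi(z)+u(z)$. Comparing coefficients,
$$\mathcal T\xi=\Psi_0+u_0,\qquad\mathcal Tu_{j-1}=\Psi_j+u_j\quad(j\ge1). \tag{5}$$

(a) Since $u_j=0$ for $j\ge N$, unitarity and (5) give $\|u_k\|^2=\tau_k$. Starting from $\xi$, apply $\mathcal T$ a total of $k+1$ times. After each application, measure whether the state is in slot $0$, and accept if it never is. This happens with probability $\|u_k\|^2$. The last $\bar Q$ does not affect the outcome and can be omitted.

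(b) Replace slot $0$ by $4k$ copies, called bins. Let $\mathcal C$ be the circuit that places $\xi/\sqrt{4k}$ in every bin and then, for $i=1,\dots,4k$, applies $\mathcal T$ with bin $i$ serving as slot $0$. By (5) and induction, after step $i$, bin $i$ and the slots hold respectively
$$\frac1{\sqrt{4k}}\sum_{j<i}\Psi_j\qquad\text{and}\qquad\frac1{\sqrt{4k}}\sum_{j<i}u_j .$$

Put $\epsilon=\sqrt{N\tau_k}$. We may assume $\epsilon\le1/4$. For $i>3k$, Cauchy–Schwarz gives $\|\sum_{j\ge i}\Psi_j\|\le\epsilon$. So the component in the last $k$ bins is within $\epsilon/2$ of $\frac12\Psi(1)\otimes|b\rangle$, where $|b\rangle$ is uniform over those bins. Its norm $a$ satisfies $|2a-1|\le\epsilon$. After normalization, it is within trace distance $\epsilon$ of $\Psi(1)\otimes|b\rangle$.

Perform one round of amplitude amplification [13] towards these bins. The amplitude left outside them is at most $|1-4a^2|\le3\epsilon$. Discarding the bin label thus gives $\Psi(1)$ up to trace distance $4\epsilon$. We used $\mathcal C$ or its inverse three times, at $8k$ queries each. ∎

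**Theorem 4:** *Assume (3). Let $\mu$ be a prior that algorithms with $2k$ quantum queries and $K$ random examples distinguish from some fixed $\eta$-noisy prior with advantage at most $\gamma$. For every adversary against Protocol 1 with $K$ examples, there is a $24k$-query simulator, independent of the prior, such that*
$$\mathbb E_{f\sim\mu}\,\mathrm{TD}(\mathrm{View}_f,\mathrm{Sim}_f)\le4\sqrt{N\big(2J^{r+1}(1-\kappa)^k+\gamma\big)} .$$

*Proof.* Under the noisy prior, Lemma 4 gives $\mathbb E\tau_k\le2J^{r+1}(1-\kappa)^k$. By Lemma 5(a), this expectation increases by at most $\gamma$ under $\mu$. Apply Lemma 5(b), followed by the channel that extracts the view, and use Jensen's inequality. ∎

For example, $\gamma=0$ if $\mu$ is itself noisy, or if its labels are $(4k+K)$-wise independent and uniform.

*Proof of Theorem 1.* Take $p=1/2$, $J=2$, $r=0$, and $L=50\lambda$, so that $N=800m\lambda$. Lemma 2 gives soundness. We have $\kappa\ge\eta/4$, so Theorem 4 with $\gamma=0$ bounds the simulation error by
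$$8\sqrt N\,e^{-\eta k/8}. \tag{6}$$
This is at most $2^{-\lambda}$ for some $k=O((\lambda+\log m)/\eta)$. ∎

Taking $r=O(\lambda)$ lets the learner tolerate that many failed traps and changes only the constants.

## 4 Applications

### 4.1 Covert Verifiable DNF Learning

We use two known facts.

* Let $g$ be Boolean. Given a vector with $O(1/\vartheta^2)$ nonzero entries that is within $\vartheta$ of $\hat g$ in $\ell_\infty$, one can compute in time $\mathrm{poly}(n,1/\vartheta)$, with probability $0.99$, a function $h$ with values in $[-1,1]$ and $\|\hat h-\hat g\|_\infty\le5\vartheta$ [14].
* If $g$ is an $s$-term DNF and $h$ has values in $[-1,1]$, then $\mathbb E|g-h|\le(2s+1)\|\hat h-\hat g\|_\infty$ [14, 15].

*Proof of Corollary 1.* Let $\rho=1-2\eta$ and $\vartheta=\varepsilon/(20(2s+1))$. Hoeffding's inequality and a union bound give $\|\hat f-\rho\hat g\|_\infty\le2^{-n/3}$, except with probability $2^{-n}$ over the noise.

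Measuring $|\psi_f\rangle$ in the Hadamard basis returns $a$ with probability $\hat f(a)^2$. With high probability, polynomially many samples include every $a$ with $|\hat f(a)|\ge\rho\vartheta/2$. Use private examples to estimate $\hat g(a)$ within $\vartheta/4$ for each sampled $a$, and drop estimates of magnitude below $\vartheta/2$. The two facts then give a hypothesis $\mathrm{sign}(h)$ of error at most $\varepsilon/4$, with probability at least $15/16$.

Apply Theorem 1 to this algorithm with $\lambda=n$. Estimate the pairwise distances of the resulting hypotheses within $\varepsilon/8$. Output a hypothesis whose estimated distance to more than half of the list is at most $5\varepsilon/8$. If most runs are correct, every correct hypothesis qualifies, and every qualifying hypothesis is within $3\varepsilon/4$ of a correct one. This proves the first claim.

For the second claim, we count dimensions as in [16]. The purified final states of a $q$-query algorithm lie in a fixed subspace of dimension at most $2^{nq}$. Let $G$ project onto it. An outcome with POVM element $M_h$ has probability at most $\mathrm{tr}(M_hG)$ for every $f$, and these bounds sum to at most $2^{nq}$.

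By Hoeffding's inequality, a fixed $h$ has correlation at least $\alpha$ with the random $g$ with probability at most $e^{-\alpha^2s/2}$. The adversary therefore succeeds with probability at most $2^{nq}e^{-\alpha^2s/2}+2^{-n}$, where $q=O(n/\eta)$. ∎

### 4.2 When Almost Nothing Leaks

*Proof of Corollary 2.* (a) Set $z=1$. Let $\delta_t(f)=\|P\varphi_t(1)\|^2$ and $\Delta(f)=\sum_t\delta_t(f)$. By Lemma 3, the learner aborts in round $t$ with probability at least $\frac14(v\,\mathbb E\delta_t-6\sqrt{d\beta})$. Summing over $t$ and using $v\ge2\eta$,
$$\mathbb E\Delta\le(2a+3N\sqrt{d\beta})/\eta .$$

Now compare the executions on $f$ and $f'$, as in the adversary method [17]. Their inner product starts at $1$. Since $Q$ is the identity on the range of $\Pi$, round $t$ changes it by at most
$$2\sqrt{\delta_t(f)\delta_t(f')}\le\delta_t(f)+\delta_t(f').$$
The squared trace distance of the final states is thus at most $2(\Delta(f)+\Delta(f'))$. Draw $f,f'$ independently from the prior. By convexity, the view is on average within $2\sqrt{\mathbb E\Delta}$ of the mean view.

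(b) Here $\eta\ge1/4$. By (6), the view can be simulated to error $\rho$ with $q=O(\log(N/\rho))$ queries.

Represent each label by a qubit in state $|+\rangle$. Averaged over the noise, the oracle is equivalent to the unitary
$$\sum_x|x\rangle\langle x|\otimes\Big(\sqrt{1-\rho^2}\,\mathsf Z_x+\rho\,g(x)\,\mathsf X_x\Big),$$
where $\mathsf X_x,\mathsf Z_x$ are Pauli operators on the qubit for $x$. Indeed, the bracketed observables act on separate qubits, have eigenvalues $\pm1$, and have means $\rho g(x)$.

This unitary is within $2\rho$ in operator norm of the one for $\rho=0$. So the simulator's output is within $2q\rho$ of its output on a uniformly random function, which does not depend on $g$. ∎

## 5 The Limits of Covertness

### 5.1 Unavoidable Leakage

**Lemma 6:** *Suppose a learner uses $K_L$ private random examples and, when not attacked, makes at least $k$ public queries on every function. The adversary can answer without using the oracle so that, for every $f$, the learner issues $k$ queries with probability*
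$$s(f)\ge s_0:=(4K_L+2)^{-2k}.$$

*Proof.* In each round the adversary tosses a fair coin. She either returns the query untouched, or measures it in the computational basis and returns it.

Fix the learner's examples and purify the learner. Let $h$ agree with $f$ on the example points and equal $1$ elsewhere. The examples are valid for $h$. So if the queries were answered by $O_h$, the component in which $k$ queries are issued would have norm $1$.

Now $O_h=I-2\sum_{x:h(x)=-1}|x\rangle\langle x|$. Expanding this component in every query gives terms whose coefficients have total absolute value at most $(2K_L+1)^k$. Hence some sequence of answers from $\{I\}\cup\{|x\rangle\langle x|\}$ gives a component of norm at least $(2K_L+1)^{-k}$. That sequence is a branch of the attack, and its coin pattern has probability at least $2^{-k}$. ∎

*Proof of Theorem 3.* One query reveals a product $f(y)f(y')$, so $k$ queries reveal the parity of $2k$ labels. If those labels are uniform and independent of each other and of the rest, the output of an algorithm with fewer than $k$ queries is uncorrelated with the parity, by the degree bound.

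Suppose an adversary outputs this parity with probability $\pi$, and outputs $0$ otherwise. Then every simulator with fewer than $k$ queries has error at least $\pi/2$. Together with Lemma 6 for $k=T$, this proves (b).

For (a), let $k=\lceil T/2\rceil$. Choose a function $g$ and a set $Y$ of $2k$ points uniformly at random. Let $f=ge$, where the signs $e(x)$ are independently $-1$ with probability $1/2$ on $Y$ and $\eta$ elsewhere. Then $f$ is independent of $e$, and $\Pr[e(x)=-1]\le\eta+k2^{-n}\le2\eta$.

The adversary knows $g$ and $Y$. In each of the first $T$ rounds she tosses a fair coin. On heads she forwards the query. On tails she answers with $O_g$ and uses the call on a new pair from $Y$, if one remains.

From the learner's side, each answer is $O_f$ followed by the channel with Kraus operators $\Gamma=(I+O_e)/2$ and $I-\Gamma$. Fix $f$ and purify the learner. Let $\psi_t$ be its state after $t$ answers when not attacked, which is independent of $e$. Let $\phi_t$ be the branch of the attack in which every Kraus operator is $\Gamma$. By orthogonality,
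$$\|\phi_t-\psi_t\|^2\le\|\phi_{t-1}-\psi_{t-1}\|^2+\|(I-\Gamma)\psi_t\|^2 .$$
So $\mathbb E\|\phi_T-\psi_T\|^2\le2\eta T\le1/50$. The learner therefore issues all $T$ queries with probability at least $1-2/\sqrt{50}>0.7$.

At least $k$ of the $T$ coins are tails with probability at least $1/2$. Thus the adversary obtains the parity on $Y$ with probability at least $1/5$. Fix $g,Y$ for which this holds. The remaining prior on $f$ is $\eta$-noisy. ∎

### 5.2 Characterizing Negligible Leakage

*Proof of Theorem 2.* Assume statement 2. Run Protocol 1 with $J=n$, $p=1-1/n$, $r=0$, and $L=n$, and output the majority answer. This is admissible by Lemma 2.

The uniform prior is $\frac12$-noisy, so $1-\kappa\le3/n$. Fix any constant $k$. Under either prior, Theorem 4 simulates the adversary with error at most
$$4\sqrt{N\big(2n(3/n)^k+\mathrm{negl}(n)\big)}.$$
The simulator makes $24k$ queries and uses polynomially many examples, so its advantage is negligible. Since $N$ is a fixed polynomial and $k$ is arbitrary, the adversary's advantage is negligible.

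Conversely, suppose an algorithm $\mathcal B$ with $k=O(1)$ queries and polynomially many examples has advantage $\gamma\ge1/\mathrm{poly}(n)$ for infinitely many $n$. Consider any admissible protocol, with $N$ public queries. If $N<k$, replace $\mathcal B$ by the unattacked learner, $k$ by $N$, and $\gamma$ by $1/2$.

The adversary runs the attack of Lemma 6 and spends the oracle calls on $\mathcal B$. Given $f$, she completes $\mathcal B$ and sees it accept with probability $s(f)b(f)$, where $b(f)$ is the acceptance probability of $\mathcal B$.

It remains to cancel the factor $s(f)$. The attacked learner can be simulated from random examples alone. With polynomially many examples, the adversary therefore obtains an estimate $\hat s$ within a factor $1\pm\gamma/8$ of $s(f)$, except with probability $2^{-n}$.

If $\mathcal B$ completes and accepts, she outputs $1$ with probability $\min\{1,s_0/(2\hat s)\}$. In all other cases she outputs $0$. For every $f$, she outputs $1$ with probability
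$$\tfrac{s_0}2\big(b(f)\pm\gamma/4\big)\pm2^{-n}.$$
Her advantage is at least $s_0\gamma/4-2^{1-n}$, which is not negligible. ∎

**Example.** The criterion holds for a Boolean hidden period. Let $\mu_n$ choose $s\ne0$ uniformly, and then $f$ uniformly subject to $f(x+s)=f(x)$. Simon's algorithm [20] distinguishes this from the uniform prior using $O(n)$ phase states.

To check statement 2, fix $K$ example points $x_i$. Condition on $s\notin\{x_i+x_j\}$, which fails with probability $O(K^22^{-n})$. The example labels then have the same law under both priors, so fix them too.

A $q$-query algorithm accepts with probability $\sum_yc_y\prod_{a=1}^{2q}f(y_a)$. For any sign functions $h_a$, we have $|\sum_yc_y\prod_ah_a(y_a)|\le1$, because this sum is a matrix element of the accepting projector between two runs with oracles $O_{h_a}$.

Imposing the period $s$ changes the conditional mean of $\prod_af(y_a)$ only if $s$ equals some $y_a+y_b$ or $y_a+x_i$. Let $\Theta(y)$ be the sum of these changes over the allowed $s$, so that $|\Theta|=O(q^2+qK)$. Its value is determined by recording, for each sum of at most four $y_a$, which sum of at most three example points it equals, if any.

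Hence $\Theta$ is a combination of indicators of affine subspaces, with total absolute coefficient $(K+2)^{O(q^4)}$. Each such indicator is an average of signed characters, and characters are products of sign functions. The advantage is therefore at most $(K+2)^{O(q^4)}2^{-n}$, which is negligible for constant $q$ and polynomial $K$.
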